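# Hill-Climbing Within the k Nearest Neighbors: A Dimension-Free Guarantee for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickshift++ moves a sample to the closest sample of higher $k$-NN density. Jiang, Jang and Kpotufe (2018) asked whether that sample is often one of the $k$ nearest neighbors. For arbitrary data with distinct pairwise distances, we find the worst-case fraction of exceptions as $k\to\infty$. It is asymptotic to $\kappa_d/k$ in fixed dimension $d$, where $\kappa_d$ is a kissing number, and tends to $1/2$ when the dimension is unrestricted. Our main result is that log-concavity removes this dependence on dimension. For $n\ge 10k$ independent samples from any log-concave density, the expected fraction of exceptions is at most $Ck^{-\gamma}$, where $C$ and the (very small) exponent $\gamma>0$ are absolute constants.

## 1. Introduction

Quick Shift (Vedaldi & Soatto, 2008) and density peaks clustering (Rodriguez & Laio, 2014) link each sample to the closest sample of higher estimated density. Quickshift++ (Jiang et al., 2018) does this with the $k$-NN density estimator and follows the links until they enter a cluster-core.

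Finding one link can require a pass over the whole dataset. Jiang et al. observed that, unless $k$ is small, the link nearly always lies in the $k$-NN set that has already been computed. They left the explanation as an open problem (their Section 3.4). We call a sample a *peak* when its $k$-NN set contains no sample of higher density. The problem is to bound the number of peaks.

This number also matters beyond running time. Methods that climb the $k$-NN density along the $k$-NN graph stop exactly at the peaks, so it is the number of clusters they produce before any merging.

In fixed dimension, a packing argument shows that the fraction of peaks is $O(1/k)$. The constant is exponential in $d$, and necessarily so: in dimension $O(\log k)$, about a third of the samples can be peaks. Packing therefore says little in the hundreds of dimensions where the algorithm has been run. Consistency of the density estimator does not help either, since its guarantees need exponentially many samples.

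We show that for log-concave data with $n\ge10k$, the expected fraction of peaks tends to zero as $k$ grows, *uniformly in the dimension, the sample size and the distribution*. This covers all nondegenerate Gaussians and all uniform distributions on convex bodies. No smoothness, conditioning or relation between $n$ and $d$ is assumed. The exponent we obtain is far too small for numerical use, so the content of the theorem is its uniformity.

## 2. Related Works and Contributions

Hill-climbing on neighborhood graphs goes back to Koontz et al. (1976), and underlies $k$-NN mode seeking (Duin et al., 2012) and ToMATo (Chazal et al., 2013). Dasgupta & Kpotufe (2014), Jiang (2017) and Arias-Castro & Qiao (2022) give statistical guarantees for related procedures in fixed dimension.

Closest to our question, Verdinelli & Wasserman (2018) bound the distance to the nearest higher sample by $O((\log n/n)^{1/d})$, except at the sample modes. They assume a Morse density in fixed dimension and use a kernel estimator. Huang et al. (2023) analyze tree searches for this sample under local uniformity assumptions.

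Our fixed-dimension upper bound is an application of the classical cone argument (Stone, 1977; Miller et al., 1997). In high dimension that argument loses its force, because one sample can be a near neighbor of very many others (Radovanović et al., 2010).

Our main contribution is a replacement for the cone argument under log-concavity. We match the edges leaving a set of peaks to their own reversals, by optimal transport among edges with a common midpoint. Two ingredients adapt known ideas. The midpoint estimate follows the proof of concentration on uniformly convex bodies by Arias-de-Reyna et al. (1998). The passage from the population to the sample uses the fingerprint method of Kleitman & Winston (1982).

To our knowledge, no dimension-free bound tending to zero with $k$ was known for log-concave data.

## 3. Basic Definitions

Let $X_{[n]}$ be a set of $n$ points in $\mathbb R^d$, and let $3\le k\le n$. Balls are closed and Euclidean. We assume throughout that **all pairwise distances are distinct**. This holds almost surely for independent samples with densities.

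**Definition 1.** Let $r_k(x)$ be the least $r$ such that $B(x,r)$ contains $k$ samples. The samples in $B(x,r_k(x))$ form the *$k$-NN set* of $x$. The $k$-NN density at $x$ is proportional to $r_k(x)^{-d}$.

**Definition 2.** A sample $x$ is a *peak* if $r_k(y)\ge r_k(x)$ for every $y$ in its $k$-NN set. We write $N$ for the number of peaks.

Thus the closest sample of higher density lies in the $k$-NN set exactly when $x$ is not a peak. Given the $k$-NN sets, all links can be found with $O(nk)$ comparisons and at most $nN$ further distance evaluations.

**Lemma 1.** *Distinct peaks $x,x'$ satisfy $|x-x'|\ge\max\{r_k(x),r_k(x')\}$.*

*Proof.* Suppose $|x-x'|<r_k(x)$. Since $x$ is a peak, $r_k(x')\ge r_k(x)$. Then $x$ is in the $k$-NN set of the peak $x'$, so the two radii are equal. As they exceed $|x-x'|$, they are distances of two different pairs, a contradiction. ∎

## 4. Theoretical Analysis

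Let $\kappa_d$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles strictly above $60^\circ$.

**Theorem 1 (Arbitrary data).** *Every dataset with distinct pairwise distances satisfies*
$$\frac Nn\le\min\Big\{\frac12,\ \frac{\kappa_d}{k-2+\kappa_d}\Big\}.$$
*As $k\to\infty$, there are such datasets for which $N/n$ is at least*

1. *$(1-o(1))\kappa_d/k$, in any fixed dimension $d$;*
2. *$1/3-o(1)$, in dimension $O(\log k)$;*
3. *$1/2-o(1)$, in dimension $2k$.*

We now state the main result.

**Theorem 2 (Log-concave data).** *There are absolute constants $C,\gamma>0$ with the following property. Let $d\ge1$ and $3\le k\le n/10$, and let $X_{[n]}$ be drawn i.i.d. from a log-concave density on $\mathbb R^d$. Then*
$$\mathbb E N\le C\,k^{-\gamma}\,n.$$

In other words, for each target fraction of exceptions, one threshold on $k$ works for all log-concave distributions in all dimensions. The result extends to data with several clusters.

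**Corollary 1.** *Suppose the samples are independent and form groups of size at least $10k$, each drawn i.i.d. from its own log-concave density. Let $I$ count the samples whose $k$-NN set meets another group. Then $\mathbb EN\le Ck^{-\gamma}n+\mathbb EI$.*

*Proof.* Let $x$ be a peak not counted by $I$. Deleting the other groups leaves its $k$-NN set unchanged and cannot decrease any radius. So $x$ is a peak of its own group, to which Theorem 2 applies. ∎

Section 5 shows that the term $\mathbb EI$ cannot be dropped, even for four Gaussians.

### 4.1. Proof of Theorem 1

Count the pairs $(x,y)$ in which $x$ is a peak and $y$ is a sample with $0<|x-y|<r_k(x)$. There are $N(k-2)$ such pairs, and $y$ is never a peak by Lemma 1.

Fix $y$. Each partner $x$ has $|x-y|<r_k(x)\le r_k(y)$, so there are at most $k-2$ partners. For two partners $x,x'$, Lemma 1 makes $xx'$ the strictly longest side of the triangle $xyx'$. The angle at $y$ then exceeds $60^\circ$, so there are also at most $\kappa_d$ partners. Hence
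$$N(k-2)\le(n-N)\min\{k-2,\kappa_d\},$$
which is the upper bound. The examples are given in Section 5. ∎

### 4.2. Balls Under a Log-Concave Distribution

Let $P$ have a log-concave density. From now on $C$ denotes an absolute constant that may change between occurrences. We use three known facts.

**(F1)** (Prékopa, 1971.) For convex sets $A,A'$ and $\theta\in[0,1]$,
$$P((1-\theta)A+\theta A')\ge P(A)^{1-\theta}P(A')^\theta.$$

**(F2)** (Carbery & Wright, 2001, Theorem 8.) For a log-concave probability measure $\nu$, a polynomial $q$ of degree at most two, and $\alpha>0$,
$$\nu(|q|\le\alpha)\,(\mathbb E_\nu|q|)^{1/2}\le C\alpha^{1/2}.$$

**(F3)** (McCann, 1997.) Let $f$ be log-concave. Suppose two laws of bounded support have densities at most $L_0f$ and $L_1f$. If $(Y_0,Y_1)$ is their optimal coupling for quadratic cost, then $Y_\theta=(1-\theta)Y_0+\theta Y_1$ has density at most $L_0^{1-\theta}L_1^\theta f$.

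To see this form of (F3), let $T$ be the optimal map and $\rho_\theta$ the density of $Y_\theta$. McCann's change of variables and the inequality $\det((1-\theta)I+\theta DT)\ge(\det DT)^\theta$ give $\rho_\theta(Y_\theta)\le\rho_0(Y_0)^{1-\theta}\rho_1(Y_1)^\theta$ almost surely. Log-concavity of $f$ gives the bound. The optimal coupling is unique and depends measurably on its marginals.

We index balls by their mass. Fix $0<p\le1/10$.

**Definition 3.** For $t\ge-2$, let $B_t(x)$ be the smallest ball centered at $x$ with $P$-mass $pe^{-t}$, and let $Q_t(x)$ be its *squared* radius. We call $t$ the *depth*. For $Y\sim P$ and $t\ge0$, define
$$M(x)=\mathbb E\big[|Y-x|^2\mid Y\in B_{-2}(x)\big],\qquad G_t=Q_0-Q_t,\qquad H_t=\sqrt{M-Q_t}.$$
A *$t$-law* is a probability measure $\nu$ of bounded support with $\nu\le(e^t/p)P$.

A $t$-law is also a $t'$-law for every $t'\ge t$. We call a function $\varphi$ *semiconcave* if $\varphi-|\cdot|^2$ is concave. In that case, at each $x$ there is a vector $\zeta$ with
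$$\varphi(x+v)\le\varphi(x)+\langle\zeta,v\rangle+|v|^2\quad\text{for all }v.\tag{1}$$

**Lemma 2.**

*(a) $Q_t(x)$ is jointly convex in $(x,t)$. Hence $0<G_t\le G_{t'}\le(t'/t)G_t$ for $0<t\le t'$.*

*(b) Every $t$-law $\nu$ satisfies $\mathbb E_\nu|Y-x|^2\ge Q_{t+1}(x)$ for all $x$.*

*(c) $M$ is semiconcave, $M\ge Q_{-1}$, and each $H_t$ is 1-Lipschitz.*

*(d) $G_t\le H_t^2\le CG_t$ for $t\ge1$.*

*(e) Let $\nu_1,\nu_2$ be $t$-laws and put $e_i=\mathbb E_{\nu_i}|Y-x|^2-Q_{t+1}(x)$. Their means are at distance at most $\sqrt{e_1}+\sqrt{e_2}$.*

*Proof.* (a) A convex combination of two balls is a ball, so (F1) shows that the radius is convex in $(x,t)$. Its square is then convex too. Thus $G_t$ is increasing and concave in $t$, with $G_0=0$.

(b) The expectation is smallest when $\nu$ is $P$ conditioned on $B_t(x)$. Under that law, $|Y-x|^2$ is distributed as $Q_{t+\xi}(x)$ with $\xi$ a standard exponential variable. Apply Jensen's inequality.

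(c) By the proof of (b), $M(x)$ is the minimum of $\mathbb E_\nu|Y-x|^2$ over $(-2)$-laws. So $M$ is semiconcave and $M\ge Q_{-1}$. Then $\varphi=H_t^2$ is nonnegative and semiconcave. Taking $v=-\zeta/2$ in (1) gives $|\zeta|\le2H_t(x)$, and hence $\varphi(x+v)\le(H_t(x)+|v|)^2$.

(d) Apply (F2) to $q(y)=|y-x|^2-Q_0(x)$ and to $P$ conditioned on $B_{-2}(x)$. On $B_0(x)\setminus B_1(x)$, which has conditional mass $e^{-2}-e^{-3}$, we have $|q|\le G_1(x)$. So $0\le M-Q_0\le CG_1$.

(e) Let $2(x-y^*)$ be a subgradient of $Q_{t+1}$ at $x$, and let $\bar y_i$ be the mean of $\nu_i$. By (b), for every $v$,
$$\mathbb E_{\nu_i}|Y-x-v|^2\ge Q_{t+1}(x)+2\langle x-y^*,v\rangle.$$
Taking $v=\bar y_i-y^*$ gives $|\bar y_i-y^*|^2\le e_i$. ∎

### 4.3. A Population Bound

Let $\eta>0$ be a small tolerance, which will absorb sampling error, and write $Q_+=Q_{-3\eta}$. We call $y\in B_0(x)$ a *high neighbor* of $x$ if $Q_+(y)<Q_0(x)$, and a *low neighbor* otherwise.

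The two conditions below are the population versions of Definition 2 and Lemma 1.

**Proposition 1.** *There are absolute constants $\eta_0,\gamma_0\in(0,1)$ such that the following holds for $\eta\le\eta_0$. Let $S$ be a Borel set such that, for every $x\in S$,*

*(i) the high neighbors of $x$ have mass at most $\eta p$;*

*(ii) $P(S\cap B_0(x))\le\eta p$.*

*Then $P(S)\le\eta^{\gamma_0}$.*

The proof assumes that $S$ is large and produces too many short edges inside $S$. We first show that most neighbors of $S$ lie close to $S$. We then move the outer endpoint of an edge back into $S$ and control the increase in length. This last step has two cases, according to whether $G_t$ levels off or keeps growing with $t$.

*Proof.* Let $J$ be an absolute integer, chosen in Step 5. Constants $C$ do not depend on $J$, while constants $C_J$ may. Put
$$\gamma_0=10^{-J-2},\qquad\varepsilon=\eta^{\gamma_0},\qquad K=\log(1/\varepsilon),\qquad h_j=10^jK\quad(0\le j\le J).$$
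Thus $e^{10h_J}=\eta^{-1/10}$. We take $\eta_0$ small enough in terms of $J$, so that $K$ is as large as needed. Suppose that $P(S)>\varepsilon$.

Convexity in $t$ bounds the slope of $Q_t$ over $[-3\eta,\varepsilon]$, in absolute value, by its slope over $[-1,\varepsilon]$. Since $\eta\le\varepsilon$,
$$0\le Q_+-Q_0\le Q_+-Q_\varepsilon\le4\varepsilon H_1^2.\tag{2}$$

**Step 1: Selecting a scale.** Let $\iota(z)=\lfloor\log_{1.01}G_K(z)\rfloor$. For every $z$ we have $\sum_{i\in\mathbb Z}(1+|\iota(z)-i|)^{-2}\le3$. So some $i$ satisfies
$$P(S\cap\{\iota=i\})\ge\frac\varepsilon3\int(1+|\iota-i|)^{-2}\,dP.$$
Dilate space so that $i=0$.

On $\{\iota=0\}$ we have $1\le G_{h_j}\le1.01\cdot10^j$. Rounding these $J+1$ values down to powers of $1.01$ leaves at most $C_J$ possibilities. Take the most likely one within $S$, and pass to a compact subset with at least half its mass.

This gives a compact set $S'\subseteq S$ of mass $\sigma>0$, and powers $1=g_0\le\dots\le g_J$ of $1.01$, such that
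$$g_j\le G_{h_j}\le1.01\,g_j\ \text{ on }S',\qquad\int(1+|\iota|)^{-2}\,dP\le\frac{C_J\,\sigma}{\varepsilon}.\tag{3}$$
In particular, the region $R=\{|\iota|\le K\}$ satisfies
$$P(R)\le\sigma/\varepsilon^2.\tag{4}$$

**Step 2: Edges inside $S$ are long.** For $x\in S'$ and every $10h_J$-law $\nu$ concentrated on $S$, we claim that
$$\mathbb E_\nu|Y-x|^2\ge Q_0(x)-\tfrac18.\tag{5}$$
Let $\tau=\log(1/\eta)$. Among sets of mass at most $\eta p$, the integral of $Q_0(x)-|y-x|^2$ is largest on $B_\tau(x)$. By (ii) and Lemma 2(a,b),
$$Q_0(x)-\mathbb E_\nu|Y-x|^2\le\frac{\eta^{-1/10}}p\int_{S\cap B_0(x)}\big(Q_0(x)-|y-x|^2\big)\,dP(y)\le\eta^{9/10}G_{\tau+1}(x).$$
The right side is at most $2(\tau+1)\eta^{9/10}\le1/8$. Both cases below will contradict (5).

**Step 3: Matching edges to reversed edges.** Fix $j$, and write $h=h_j$ and $g=g_j$. Draw $(x,y)$ from $P\otimes P$, conditioned on $x\in S'$ and on $y$ being a low neighbor of $x$ in $B_h(x)$.

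By (i), each $x\in S'$ has such neighbors of mass at least $pe^{-h}/2$. So $(x,y)$ has density at most
$$L=\frac{2e^h}{p\sigma}$$
with respect to $P\otimes P$. Every such pair satisfies
$$|x-y|^2\le Q_0(x)-g,\qquad Q_0(x)\le Q_+(y)\le M(y).\tag{6}$$

Write $x=m+v$ and $y=m-v$, and let $f$ be the density of $P$. Given $m$, the density of $v$ is bounded by a multiple of $f(m+v)f(m-v)$. This function of $v$ is even and log-concave, so the density of $-v$ obeys the same bound.

Couple these two conditional laws by (F3). We obtain a second pair $(x',y')$ with the same law and the same midpoint as $(x,y)$. Define
$$u=\frac{x+y'}2,\qquad u'=\frac{x'+y}2,\qquad\delta=y'-x=y-x'.$$
The pair $(u,u')$ also has midpoint $m$. By (F3) with $\theta=1/2$, it too has density at most $L$ with respect to $P\otimes P$. The parallelogram law gives
$$|u-u'|^2+|\delta|^2=\tfrac12\big(|x-y|^2+|x'-y'|^2\big).\tag{7}$$

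We claim that, with probability at least $3/4$,
$$|\delta|^2\le Cg\qquad\text{and}\qquad u,u'\in R.\tag{8}$$

By (6), the right side of (7) is at most $\frac12(M(x)+M(y'))-g$. Semiconcavity bounds this by $M(u)+|\delta|^2/4-g$. Hence
$$|u-u'|^2\le M(u)-g-\tfrac34|\delta|^2.$$
Let $t=t(u)=3h+2\log(1+|\iota(u)|)$. By (3),
$$\Pr\big(u'\in B_t(u)\big)\le Lpe^{-3h}\int(1+|\iota|)^{-2}\,dP\le2C_J\varepsilon\le\tfrac18.$$
Outside this event $|u-u'|^2>Q_t(u)$, and therefore
$$g+\tfrac34|\delta|^2\le H_t(u)^2\le\big(H_t(x)+\tfrac12|\delta|\big)^2.$$
It follows that $|\delta|\le3H_t(x)$ and $1\le H_t(u)\le3H_t(x)$.

Lemma 2(a,d) now gives $K/(Ct)\le G_K(u)\le Ct/K$. Thus
$$|\iota(u)|\le C+C\log\big(3\cdot10^J+2\log(1+|\iota(u)|)\big),$$
which forces $|\iota(u)|\le C_J$. Since $K$ is large, $u\in R$ and $t\le4h$. Consequently $|\delta|^2\le9H_{4h}(x)^2\le Cg$. The same argument applies to $u'$, with $x'$ in place of $x$. This proves (8).

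**Step 4: The case where $g_{j+1}=g_j$ for some $j<J$.** Use Step 3 with this $j$. On $S'$ we have
$$g\le G_h\le G_{10h}\le1.01\,g.\tag{9}$$

*Pruning.* Restrict the joint law in Step 3 to the event (8). Delete the outcomes at which the current marginal density of $u$, with respect to $P$, is below $\varepsilon^2/(8\sigma)$. Do the same for $u'$, and alternate indefinitely.

On each side, a point of $R$ contributes to the loss at most once. By (4), the total loss is at most $1/4$. Condition on the remaining event, which has probability at least $1/2$.

Now $(u,u')$ has density at most $2L$, and each marginal density is almost everywhere either zero or at least $\varepsilon^2/(8\sigma)$. So the density of $(u,u')$ with respect to *the product of its marginals* is at most
$$\Lambda=\frac{256\,e^h\sigma}{p\,\varepsilon^4}.$$
By (6), the endpoints of an edge lie in each other's balls of depth $-3\eta$, which have mass at most $2p$. So each of $x,y,x',y'$ has density at most $4Lp=8e^h/\sigma$ with respect to $P$.

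*Resampling.* Given $(u,u')$, independently draw $\delta_1$ from the law of $\delta$ given $u$, and $\delta_2$ from the law of $\delta$ given $u'$. Put
$$x_1=u-\tfrac12\delta_1,\quad y_1=u+\tfrac12\delta_1,\qquad x_2=u'-\tfrac12\delta_2,\quad y_2=u'+\tfrac12\delta_2.$$
Then $(x_1,y_1)$ has the law of $(x,y')$, and $(x_2,y_2)$ has the law of $(x',y)$. In particular, $x_1,x_2\in S'$.

The joint law of the two new pairs is still at most $\Lambda$ times the product of their laws. Also $8\Lambda e^h/\sigma\le e^{7h}/p$. Therefore, *given either pair, each point of the other pair has a $7h$-law.*

All these variables are bounded. Define
$$\bar q=\tfrac12\mathbb E[Q_0(x_1)+Q_0(x_2)],\quad A=\mathbb E|u-u'|^2,\quad D^2=\mathbb E|\delta|^2,\quad\rho=\mathbb E\langle\delta_1,\delta_2\rangle.$$
Then $\rho\le D^2$, and by (6) and (7),
$$A+D^2\le\bar q-g.\tag{10}$$

*The two displacements nearly agree.* Let
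$$e_1=\mathbb E\big[|y_2-x_1|^2\mid x_1,y_1\big]-Q_{10h}(x_1),$$
and define $e_2$ symmetrically. Both are nonnegative by Lemma 2(b). Expanding the squares gives
$$\tfrac12\mathbb E\big[|y_2-x_1|^2+|y_1-x_2|^2\big]=A+\tfrac12(D^2+\rho).$$
Together with (9) and (10), this yields
$$\tfrac12\mathbb E[e_1+e_2]+\tfrac12(D^2-\rho)\le0.01\,g.\tag{11}$$

*Using that the neighbors are low.* The set $Z_1=B_0(x_1)\setminus B_\varepsilon(y_1)$ has mass at least $p\varepsilon/2$. For $z\in Z_1$,
$$2\langle\delta_1,z-u\rangle=|z-x_1|^2-|z-y_1|^2\le Q_0(x_1)-Q_+(y_1)+C\varepsilon g.$$
Here we used (2) and $H_1(y_1)\le H_1(x_1)+|\delta_1|\le C\sqrt g$.

Let $z_1$ be the mean of $P$ on $Z_1$, and define $z_2$ symmetrically. By (6) and the marginal laws of the new pairs,
$$\mathbb E[Q_0(x_1)+Q_0(x_2)]\le\mathbb E[Q_+(y_1)+Q_+(y_2)].$$
Hence
$$\mathbb E\langle\delta_1,z_1-u\rangle+\mathbb E\langle\delta_2,z_2-u'\rangle\le C\varepsilon g.\tag{12}$$

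Apply Lemma 2(e) at $x_1$ with $t=10h-1$, to the conditional law of $y_2$ and to $P$ conditioned on $Z_1$. By (9),
$$\big|\mathbb E[y_2\mid x_1,y_1]-z_1\big|\le\sqrt{e_1}+\sqrt{1.01g}.$$
Now decompose
$$u'-u=(y_2-z_1)+(z_1-u)-\tfrac12\delta_2,$$
and do the same with the two sides exchanged. Cauchy–Schwarz, (11) and (12) give
$$\mathbb E\langle\delta_1,u'-u\rangle+\mathbb E\langle\delta_2,u-u'\rangle\le2.22\,D\sqrt g-\rho+C\varepsilon g,$$
because $\sqrt{1.01}+\sqrt{0.01}<1.11$.

*The edge $x_1x_2$ is short.* By (11), $\rho\ge D^2-0.02g$. Using (10),
$$\begin{aligned}
\mathbb E|x_1-x_2|^2&=A+\mathbb E\langle\delta_1,u'-u\rangle+\mathbb E\langle\delta_2,u-u'\rangle+\tfrac12(D^2-\rho)\\
&\le\bar q-g+\big(2.22\,D\sqrt g-2D^2\big)+0.03\,g+C\varepsilon g\\
&\le\bar q-g/4.
\end{aligned}$$
In the last line, the term in parentheses is at most $0.62g$.

On the other hand, applying (5) conditionally on each pair and averaging gives $\mathbb E|x_1-x_2|^2\ge\bar q-1/8$. Since $g\ge1$, this is a contradiction.

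**Step 5: The case where $g_{j+1}\ge1.01g_j$ for all $j<J$.** Apply Step 3 with $j=0$. There is an absolute $C_1\ge1$ such that, with probability at least $3/4$, the point $y=x'+\delta$ lies within $C_1$ of $S'$. Define
$$V(x)=\{y\in B_K(x):\operatorname{dist}(y,S')\le C_1\}.$$
Then $\int_{S'}P(V(x))\,dP(x)\ge3\sigma pe^{-K}/8$. Since $P(V(x))\le pe^{-K}$, the set
$$S''=\{x\in S':P(V(x))\ge pe^{-K}/8\}$$
has mass at least $\sigma/4$.

*Choosing $J$.* Write $J=a+b$ with $a,b\ge1$, and put
$$\theta=10^{-b},\qquad D_0=C_1+6\theta\sqrt{g_J}.$$
The growth assumption gives
$$\frac{D_0\sqrt{g_a}}{\theta g_J}\le C_1\,10^b\,1.01^{-a/2}+6\cdot1.01^{-b/2}.\tag{13}$$
Choose $b$ and then $a$ so that the right side is below a sufficiently small absolute constant. Lemma 2(a) gives $\theta g_J\le1.01g_a$. So this choice also ensures $D_0\le\sqrt{g_a}/2$ and $\theta g_J\ge2$.

*Shortening edges.* For $x\in S''$, let $Y_0$ and $Y_1$ follow $P$ conditioned on $V(x)$ and on $B_{h_J}(x)$ respectively. Couple them by (F3). Their midpoint has an $h_J$-law, so
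$$Q_{h_J+1}(x)\le\mathbb E|Y_{1/2}-x|^2\le Q_0(x)-\tfrac14\mathbb E|Y_1-Y_0|^2.$$
Thus $\mathbb E|Y_1-Y_0|^2\le9g_J$. By Markov's inequality, $Y_\theta$ lies within $D_0$ of $S'$ with probability at least $3/4$.

By convexity, $|Y_\theta-x|^2\le Q_0(x)-\theta g_J$. By (F3), the density of $Y_\theta$ with respect to $P$ is at most $8e^{K+h_a}/p\le e^{2h_a}/p$. So by (i), $Y_\theta$ is a high neighbor of $x$ with probability at most $1/4$.

It follows that each $x\in S''$ has a set of low neighbors $y$, of mass at least $pe^{-2h_a}/2$, satisfying
$$|x-y|^2\le Q_0(x)-\theta g_J,\qquad\operatorname{dist}(y,S')\le D_0.\tag{14}$$

For these $y$, the Lipschitz property gives $g_a/4\le H_{h_a}(y)^2\le Cg_a$. By Lemma 2(a,d), $|\iota(y)|\le C_J$, so $y\in R$. By (4) and Fubini's theorem, some single $y$ is such a neighbor of every point in a set $W\subseteq S''$ with
$$P(W)\ge\varepsilon^2pe^{-2h_a}/8\ge pe^{-3h_a}.$$

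*Moving $y$ into $S'$.* Choose $x_0\in S'$ with $|x_0-y|\le D_0$. The function
$$\varphi(z)=\mathbb E\big[|Y-z|^2\mid Y\in W\big]-Q_+(z)$$
is semiconcave. Since $y$ is a low neighbor of every point of $W$, (14) gives $\varphi(y)\le-\theta g_J$. By Lemma 2,
$$\varphi\ge-H_{4h_a}^2\ge-Cg_a\quad\text{on }B(y,\sqrt{g_a}).$$

Use (1) at $y$, with $v$ of length $\sqrt{g_a}$ pointing against $\zeta$. This shows that $|\zeta|\le C\sqrt{g_a}$. Using (1) again, and then (13),
$$\varphi(x_0)\le-\theta g_J+CD_0\sqrt{g_a}\le-\theta g_J/2\le-1.$$
By (2), $\mathbb E[|Y-x_0|^2\mid Y\in W]\le Q_0(x_0)-1/2$. But $P$ conditioned on $W$ is a $3h_a$-law on $S$, so this contradicts (5).

The $g_j$ are nondecreasing powers of $1.01$, so Steps 4 and 5 cover all cases. ∎

### 4.4. Proof of Theorem 2

By increasing $C$, we may assume that $k$ is large. Put
$$\eta=k^{-1/4},\qquad p=(1-\eta)k/n,\qquad\varepsilon=\eta^{\gamma_0}.$$
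Balls of depth $-3\eta$ then have mass at least $(1+\eta)k/n$.

Call a sample $x$ *regular* if $Q_0(x)<r_k(x)^2\le Q_+(x)$. By Chernoff's bound, a sample is irregular with probability at most $2e^{-\sqrt k/C}$. This remains true conditionally on that sample and on any one other sample.

Let $U$ be the set of points whose high neighbors have mass at most $\eta p$. A sample $x\notin U$ has a high neighbor among the samples, except with probability $e^{-(n-1)\eta p}$. If $x$ and this neighbor are both regular, then $x$ is not a peak. The expected number of other irregular samples in $B_0(x)$ is at most $2ke^{-\sqrt k/C}$. So, writing $\mathcal A$ for the set of regular peaks in $U$,
$$\mathbb EN\le\mathbb E|\mathcal A|+Cnke^{-\sqrt k/C}.\tag{15}$$

For a finite set $F$, define
$$U_F=U\setminus\bigcup_{x\in F}B_0(x),\qquad S_F=\{x\in U_F:P(U_F\cap B_0(x))\le\eta p\}.$$
Each $S_F$ satisfies both conditions of Proposition 1. Hence $P(S_F)\le\varepsilon$.

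Start with $F=\emptyset$. While some point of $\mathcal A\setminus F$ lies outside $S_F$, add it to $F$. By Lemma 1 and regularity, $\mathcal A\setminus F\subseteq U_F$ at every stage. So each addition reduces $P(U_F)$ by more than $\eta p$. At termination,
$$\mathcal A\subseteq F\cup S_F,\qquad|F|\le\frac1{\eta p}\le\alpha n,\qquad\text{where }\alpha=2k^{-3/4}.$$

There are at most $(e/\alpha)^{\alpha n}$ sets of at most $\alpha n$ sample indices. Fix one, and condition on the corresponding samples $F$. The other samples fall in $S_F$ independently, each with probability at most $\varepsilon$. More than $2\varepsilon n$ of them do so with probability at most $e^{-\varepsilon n/3}$.

Since $\varepsilon\ge k^{-1/4}$, a union bound gives $|\mathcal A|\le(\alpha+2\varepsilon)n$, except with probability at most
$$(e/\alpha)^{\alpha n}e^{-\varepsilon n/3}\le e^{-\varepsilon n/6}\le e^{-k^{3/4}}.$$
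Together with (15), this proves the theorem with $\gamma=\gamma_0/4$. ∎

## 5. Examples

The first three constructions complete the proof of Theorem 1. In each, the distance comparisons that make the indicated points peaks are strict. A small generic perturbation therefore makes all distances distinct and preserves those peaks.

**Fixed dimension.** Write $\kappa=\kappa_d$ and let $k>\kappa^2+\kappa$. Take unit vectors $v_1,\dots,v_\kappa$ at pairwise distances above 1. Place one point at each $v_i$, $\kappa$ points at each $2v_i$, and $k-\kappa-1$ points at the origin.

Each $v_i$ has radius 1. Its neighbors are at $0$ and $2v_i$, and they have radius at least 2. So $N/n\ge\kappa/(k-1+\kappa^2)$.

**Logarithmic dimension.** Fix a unit vector $w$. In dimension $O(\log k)$, there are $\lfloor k/2\rfloor-1$ unit vectors orthogonal to $w$ at pairwise distances at least $1.3$, as a random choice shows. Add $\lceil k/2\rceil$ points at each of $\pm0.7w$.

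The unit vectors have radius $\sqrt{1.49}<1.3$, and their neighbors have radius $1.4$. So they are all peaks, and they make up $1/3-o(1)$ of the data.

**Linear dimension.** Take two regular simplices with $k-2$ and $k-1$ vertices. Center them at the origin in orthogonal subspaces, with vertices on the unit sphere.

Distances between the simplices equal $\sqrt2$, and distances within each exceed $\sqrt2$. Vertices of the smaller simplex have radius $\sqrt2$, and all other vertices have larger radius. Thus $N/n\ge(k-2)/(2k-3)$.

**Four Gaussians.** Let $n$ be a multiple of 100, $k=n/10$ and $d\ge C\log n$. Draw

- $0.03n$ samples from $\mathcal N(0,I/d)$;
- $0.06n$ samples from each of $\mathcal N(\pm0.7w,10^{-6}I/d)$;
- $0.85n$ samples from $\mathcal N(10w,I/d)$.

By Gaussian concentration, the following holds with probability tending to one. Distances within the first group, and between the two narrow groups, exceed $1.35$. Distances from the first group to the narrow groups are below $1.25$. The last group is at distance at least 5 from the rest.

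The two narrow groups together have more than $k$ points, while either one together with the first group has fewer than $k$. So every sample of the first group is a peak, and $N\ge0.03n$ although $k\to\infty$.

## 6. Conclusion

We answered the question of Jiang et al. (2018) in three settings. For data with distinct pairwise distances in fixed dimension, the nearest higher sample is in the $k$-NN set for all but an $O(1/k)$ fraction of samples, and we found the best constant as $k\to\infty$. In unrestricted dimension, the fraction of exceptions can approach one half but cannot exceed it. For log-concave samples with $n\ge10k$, its expectation decays polynomially in $k$, independently of the dimension. The best exponent in Theorem 2 remains open. It cannot exceed 1, since there is always a peak and $n$ may equal $10k$.
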